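# On the Exact Error of a LASSO-type Estimator with Slowly Mixing Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

General error bounds for LASSO-type estimators with $\alpha$-mixing data either require exponentially decaying mixing coefficients, or limit the number of regressors $p$ to a power of the sample size $n$ fixed by the mixing rate. We show that neither restriction is needed. Let the mixing coefficients be $O(k^{-a})$ and let the errors have $q>2$ moments, with $a>q/(q-2)$. Then the Ordered-Weighted-LASSO estimator has the same convergence rate as with independent Gaussian data whenever $p\le n^\delta$, however large $\delta$ is. For $s$-sparse coefficients and asymptotically uncorrelated regressors, it attains the exact minimax squared error, which we identify as

$$\frac{2\sigma^2s}{n}\max_{k=0,1,\dots}2^k\{\log(p/s)-ka\log n\}.$$

Thus the Gaussian constant is correct precisely up to $p/s=n^{2a+o(1)}$. The Gaussian rate fails beyond polynomial dimension, and consistent estimation is impossible once $\log p$ exceeds a multiple of $\log^2n$. We also obtain asymptotic normality of the de-biased estimator.

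**JEL classification:** C13, C22, C55

**Keywords:** LASSO, OWL, Strong mixing, Maximal inequality, Minimax error

## 1 Introduction

Regressions in economics and finance often have many regressors, serial dependence and fat-tailed errors. The LASSO (Tibshirani, 1996) is a standard tool for such data. The Ordered-Weighted-LASSO (OWL) estimator of Figueiredo and Nowak (2016) extends it by penalizing each coefficient according to its rank. Sun (n.d., Theorem 2.1) bounds the error of the OWL estimator for $p\lesssim n^\delta$, with $\delta$ arbitrary, under geometric $\alpha$-mixing and exponential-type tails. The proof bounds each coordinate of the score $X'\epsilon/n$ and adds up $p$ probabilities.

That method deteriorates when dependence decays slowly. With mixing coefficients of order $k^{-a}$ and $q$ moments, the Fuk–Nagaev inequality (Rio, 2017, Chapter 6) and a union bound give the rate $\sqrt{\log p/n}$ only if, up to logarithms,

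$$p\lesssim n^{\frac{(a+1)q}{2(a+q)}-1}.$$

For $a=3$ and $q=4$, this means $p\lesssim n^{1/7}$.

This paper determines what slow mixing actually costs. First, we prove the error bounds for every polynomial $p$ under $a>q/(q-2)$, the classical condition for the one-dimensional central limit theorem. Second, we find the leading constant and prove a matching lower bound for all estimators. In the example above, the Gaussian constant remains valid up to $p=n^6$. Beyond that point it grows, exponentially in $\delta$ when $p=n^\delta$. Third, we extend the asymptotic normality of the de-biased OWL estimator to the same range of $p$.

The main tool is a maximal inequality that counts the large coordinates of the score. A coordinate whose partial sums rise by $2t$ must rise by about $t$ in each of two separated periods. Mixing makes the two corresponding sets of coordinates nearly disjoint. Each doubling of $t$ therefore reduces the count by a power of $n$.

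**Related literature** Su and Candès (2016) prove that SLOPE (Bogdan et al., 2015) attains the minimax error $2\sigma^2s\log(p/s)/n$ for independent isotropic Gaussian designs. Ndaoud (2020) obtains sharp constants for sub-Gaussian designs, and Guo et al. (2024) obtain the constant in expectation. Bellec et al. (2018) give the optimal rate under restricted eigenvalue conditions. Our deterministic analysis of the penalty follows theirs, and the prior in our lower bound follows Su and Candès.

For dependent data, Wong et al. (2020) treat Gaussian $\alpha$-mixing processes and sub-Weibull $\beta$-mixing processes, and Halder and Michailidis (2022) allow more general penalties. Under $\beta$-mixing, the coupling of Berbee (1979) gives independent blocks at a cost that does not involve $p$. However, $\beta$-mixing is restrictive in high dimension: a panel of independent Gaussian autoregressions has $\alpha$-coefficients bounded uniformly in $p$, while its $\beta$-coefficients tend to one (Han and Wu, 2019). Babii et al. (2022) and Adamek et al. (2023) allow polynomially decaying dependence of other types, and their bounds contain powers of $p$. Han and Tsay (2020) use functional dependence measures, which require a causal representation of the data. To our knowledge, neither the rate nor the constant below was known under polynomial $\alpha$-mixing.

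Our counting argument combines two classical ideas: the first-passage argument of Hoffmann-Jørgensen (1974), and the dimension-free covariance inequality in Hilbert space of Dehling and Philipp (1982).

Section 2 presents the model and results, and Section 3 concludes. All proofs are in the Appendix.

## 2 Model

We define the estimator and bound its error. We then discuss the penalty level, lower bounds and de-biasing.

**Notation** The $n\times p$ matrix $X$ has rows $X_i'$. Put $\hat\Sigma=X'X/n$, $\Sigma=\mathrm E\hat\Sigma$ and $W=X'\epsilon/n$. For a vector $v$, write $\|v\|_{\hat\Sigma}^2=v'\hat\Sigma v$, and let $|v|_{[j]}$ be its $j$th largest absolute entry. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector or matrix.

The mixing coefficient of two $\sigma$-fields is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $E$ in the first and $F$ in the second. For a sequence, $\alpha(k)$ is the maximum over $i$ of this coefficient for the observations up to $i$ and those from $i+k$ on.

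Limits are taken as $n\to\infty$. The dimensions and the law of the data may change with $n$, while the constants in the assumptions stay fixed. All results are therefore uniform over the laws satisfying the assumptions.

### 2.1 The OWL estimator and its weights

The model is

$$y=X\beta^0+\epsilon,\tag{1}$$

where $\beta^0$ vanishes outside a set $S$ of size $s\ge1$. For weights $\omega_1\ge\dots\ge\omega_p>0$, an OWL estimator is any

$$\hat\beta\in\arg\min_\beta\Big\{\frac1{2n}\|y-X\beta\|_2^2+\Omega(\beta)\Big\},\qquad\Omega(\beta)=\sum_{j=1}^p\omega_j|\beta|_{[j]}.\tag{2}$$

Sun studies the linear weights $\omega_j=\lambda_1+\lambda_2(p-j)$ of Bondell and Reich (2008), which include the LASSO. We also use weights built from the function

$$L_a(x)=\max_{k=0,1,2,\dots}2^k(\log x-ka\log n),\qquad x>1.\tag{3}$$

It equals $\log x$ for $x\le n^{2a}$. It is piecewise linear in $\log x$, and its slope doubles at $x=n^{2a},n^{3a},\dots$. With $t=\log x/(a\log n)$, the ratio $L_a(x)/\log x$ is a continuous function of $t$ alone, and

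$$2^{t-1}\le\frac{L_a(x)}{a\log n}\le2^t\qquad(t\ge1).\tag{4}$$

In particular, $L_a(x)\asymp\log x$ for $x\le n^\delta$.

### 2.2 Asymptotic properties

**Assumption 1** (Random variables). *There are constants $C_0,q_1>0$, $q>2$ and $a>q/(q-2)$ such that:*

*(a) the sequence $(X_i,\epsilon_i)_{i\le n}$, which may be non-stationary, has $\alpha(k)\le C_0k^{-a}$;*

*(b) $\mathbb P(|X_{ij}|>x)\le C_0\exp(-x^{q_1}/C_0)$ and $\mathrm E|\epsilon_i|^q\le C_0$ for all $i,j$ and $x>0$;*

*(c) $\mathrm E(X_{ij}\epsilon_i)=0$ for all $i,j$.*

By the covariance inequality (A.3), Assumption 1 implies that for some constant $\sigma>0$,

$$\mathrm{Var}\Big(\sum_{i\in I}X_{ij}\epsilon_i\Big)\le\sigma^2|I|\quad\text{for all }j\text{ and all intervals }I\text{ with }|I|\ge\sqrt n.\tag{5}$$

We fix any such $\sigma$. For standardized regressors and conditionally homoskedastic martingale difference errors, $\sigma^2$ can be the error variance.

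**Assumption 2** (Rates on $n$ and $p$). *$p\to\infty$ and $\log p=o(\log^2n)$.*

Fix $a_-\in[1,a)$. **If $p\le n^\delta$ for a constant $\delta$, we also allow $a_-=a$.** For an integer $\bar s\ge1$, put

$$\mu_j=\sigma\sqrt{\frac2n\,L_{a_-}\Big(\frac p{j\wedge\bar s}\Big)}.\tag{6}$$

Note that $\mu_1$ does not depend on $\bar s$. For a fixed $\eta\in(0,1]$, define the compatibility constant and a restricted eigenvalue by

$$\phi_0^2=\min_{v\ne0,\ \|v_{S^c}\|_1\le3\|v_S\|_1}\frac{s\|v\|_{\hat\Sigma}^2}{\|v_S\|_1^2},\qquad\phi^2=\min_{\|v\|_2=1,\ \|v\|_1\le6\sqrt{\bar s}/\eta}\|v\|_{\hat\Sigma}^2.$$

Correlation between regressors enters our upper bounds only through these constants. A bound with a zero denominator is read as $+\infty$.

**Theorem 2.1** (Error bounds). *Let Assumptions 1 and 2 hold. Each of the following holds with probability tending to one.*

*1. If $\omega_p\ge5\mu_1$ and $\omega_1\le2\omega_p$, then*

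$$\|\hat\beta-\beta^0\|_{\hat\Sigma}\le\frac{9\,\omega_p\sqrt s}{4\phi_0},\qquad\|\hat\beta-\beta^0\|_1\le\frac{9\,\omega_ps}{\phi_0^2}.\tag{7}$$

*2. If $s\le\bar s$, $p/\bar s\to\infty$ and $\omega_j=(1+\eta)\mu_j$, then*

$$\max\big\{\phi\|\hat\beta-\beta^0\|_{\hat\Sigma},\ \phi^2\|\hat\beta-\beta^0\|_2\big\}\le(1+2\eta)\,\sigma\sqrt{\frac{2sL_{a_-}(p/s)}n}.\tag{8}$$

Proof: see Appendix A.1.

**Remark 1** For $p\le n^\delta$, part 1 covers linear weights with $\lambda_1=\kappa\sqrt{\log p/n}$, $\kappa$ a large constant, and $\lambda_2\le\lambda_1/p$. It gives the bounds of Sun's Theorem 2.1 over the same range of growing $p$, with polynomial mixing in place of geometric mixing and $q$ moments in place of exponential tails for the errors. Sun's additional terms in $\|\beta^0\|_1$ also disappear, although that step is routine. Part 2 gives the leading constant, and its weights do not depend on $s$.

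**Remark 2** Assumption 1(a) concerns the vector process, whereas Sun imposes geometric mixing on each coordinate separately. At polynomial rates a joint condition is indispensable. If only the individual sequences $(X_{ij})_i$ and $(X_{ij}\epsilon_i)_i$ are required to mix at rate $k^{-a}$, no estimator is uniformly consistent once $p/n^a\to\infty$. The threshold on $a$ cannot be lowered either: if $a<q/(q-2)$, every estimator can be forced to have an error polynomially larger than $n^{-1/2}$. Both facts hold with $s=1$ and are proved in Appendix A.4.

**Assumption 3** (Population design). *The smallest eigenvalue of $\Sigma$ is at least a constant $\Lambda>0$, $s\le\bar s$, and $\bar s\sqrt{L_1(p^2)/n}\to0$.*

For polynomial $p$, the last condition is Sun's sparsity condition $\bar s\sqrt{\log p/n}\to0$. Under Assumption 2 it holds whenever $\bar s\le n^{1/2-c}$ for some $c>0$.

**Corollary 2.1** (Convergence rate). *Under Assumptions 1–3, $\phi_0^2\wedge\phi^2\ge\Lambda-o_p(1)$. In particular, if $p\le n^\delta$, the estimator of part 1 with $\omega_p=5\mu_1$ and the estimator of part 2 satisfy, respectively,*

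$$\|\hat\beta-\beta^0\|_1=O_p\Big(s\sqrt{\tfrac{\log p}n}\Big),\qquad\|\hat\beta-\beta^0\|_2=O_p\Big(\sqrt{\tfrac{s\log(p/s)}n}\Big).$$

Proof: see Appendix A.2.

### 2.3 Choice of penalty parameters

The weights are chosen to dominate the ordered entries of the score. The following inequality supplies the required levels. It allows any dependence across coordinates.

**Proposition 2.1** (Maximal inequality). *Let $Z_1,\dots,Z_n$ be centered random vectors in $\mathbb R^p$ with $\alpha(k)\le C_0k^{-a}$, where $q>2$ and $a>q/(q-2)$. Suppose that*

$$\max_{i,j}\mathrm E|Z_{ij}|^q=O(1),\qquad\max_i\mathrm E\|Z_i\|_\infty^q\le n^{o(1)},$$

*and that (5) holds with $Z_{ij}$ in place of $X_{ij}\epsilon_i$. Let Assumption 2 hold and let $p/\bar s\to\infty$. Then, for each fixed $\eta>0$,*

$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nZ_i\Big|_{[j]}\le(1+\eta)\mu_j\ \text{ for all }j\le p\Big)\to1.$$

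Proof: see Appendix A.3.

The familiar level $\sigma\sqrt{2\log p/n}$ is therefore correct to first order for all $p\le n^{2a}$. The number of moments does not affect this range, provided $a>q/(q-2)$. The next result shows that the larger level required beyond this range reflects a real loss of information.

### 2.4 Lower bounds

Fix the constants in Assumption 1 and (5), with $C_0\ge2\vee\sigma^q$. Let $\mathcal P_s$ consist of the models (1) that satisfy those conditions, have at most $s$ non-zero coefficients, and have $\|\Sigma-I\|_{\rm op}\le n^{-1/4}$. The infima below are over all estimators.

**Theorem 2.2** (Minimax lower bounds).

*1. Let Assumption 2 hold, with $s\le\sqrt n$ and $p/s\to\infty$. Fix $\eta\in(0,1)$ and $a_+>a$. If $p\le n^\delta$, the value $a_+=a$ is also allowed. Then*

$$\inf_{\check\beta}\sup_{\mathcal P_s}\mathbb P\Big(\|\check\beta-\beta^0\|_2^2\ge(1-\eta)\frac{2\sigma^2sL_{a_+}(p/s)}n\Big)\to1.$$

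*2. If $\log p\ge2(a+3)\log^2n$, then $\inf_{\check\beta}\sup_{\mathcal P_1}\mathbb P(\|\check\beta-\beta^0\|_2\ge\sigma/5)\to1$.*

Proof: see Appendix A.4.

On $\mathcal P_s$, Corollary 2.1 applies with any $\Lambda<1$. Combining it with (8), Theorem 2.2 and (4) gives the following.

**Corollary 2.2** (Exact minimax error). *Let Assumption 2 hold, with $s\le\bar s$, $p/\bar s\to\infty$ and $\bar s\sqrt{L_1(p^2)/n}\to0$. The minimax squared $\ell_2$ error over $\mathcal P_s$ is, in probability,*

$$(1+o(1))\frac{2\sigma^2sL_a(p/s)}n\qquad\text{if }p\le n^\delta,$$

$$\frac{\sigma^2s\log n}n\;2^{(1+o(1))\log p/(a\log n)}\qquad\text{if }\frac{\log p}{\log n}\to\infty.$$

*That is, if $o(1)$ is replaced by a positive constant, an OWL estimator meets the bound with probability tending to one, uniformly over $\mathcal P_s$. If it is replaced by a negative constant, every estimator exceeds the bound with probability tending to one along some sequence of models in $\mathcal P_s$.*

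### 2.5 De-biased OWL estimator

We use the nodewise construction of van de Geer et al. (2014), as Sun does. Let $X_{(l)}$ be column $l$ of $X$ and let $X_{(-l)}$ contain the other columns. Let $\hat\gamma$ be the LASSO coefficient from regressing $X_{(l)}$ on $X_{(-l)}$, with constant weight $\lambda=\kappa\sqrt{\log p/n}$, and let $\hat\zeta$ be its residual. Define

$$\hat b_l=\hat\beta_l+\frac{\hat\zeta'(y-X\hat\beta)}{\hat\zeta'X_{(l)}}.$$

Let $\gamma$ and $\zeta$ be the population coefficient and residual. Put $s_l=\|\gamma\|_0\vee1$, $\tau^2=\mathrm E\zeta_i^2$ and $V_l=\mathrm{Var}(\zeta'\epsilon/\sqrt n)/\tau^4$.

**Theorem 2.3.** *Let Assumption 1 hold with stationary rows, $p\to\infty$, $p\le n^\delta$, and the eigenvalues of $\Sigma$ bounded away from zero. Suppose that $\mathrm E|\zeta_i|^q+\mathrm E|\zeta_i\epsilon_i|^q=O(1)$, that $V_l$ is bounded away from zero, and that $(s+s_l)\log p=o(\sqrt n)$. If $\omega_p=\lambda$, $\omega_1\le2\lambda$ and $\kappa$ is a sufficiently large constant, then*

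$$\sqrt n\,(\hat b_l-\beta_l^0)/\sqrt{V_l}\ \to_d\ N(0,1).$$

Proof: see Appendix A.5.

Here $V_l$ is a long-run variance, so it includes the autocovariances of the score. We do not study its estimation.

## 3 Concluding remarks

For the OWL estimator, the moment and mixing condition of the one-dimensional central limit theorem suffices in every polynomial dimension. Slow mixing replaces $\log(p/s)$ by $L_a(p/s)$, and no estimator can avoid this.

The results have some limits. Exact optimality is proved for asymptotically uncorrelated regressors and sparsity below $\sqrt n$, and the least favourable processes are non-stationary. The weights require an upper bound on $\sigma$ and a lower bound on $a$. We locate the loss of consistency at $\log p\asymp\log^2n$, but do not determine the constant at that boundary.

## References

Adamek, R., S. Smeekes, and I. Wilms (2023): "Lasso inference for high-dimensional time series," *Journal of Econometrics*, 235.

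Babii, A., E. Ghysels, and J. Striaukas (2022): "Machine learning time series regressions with an application to nowcasting," *Journal of Business and Economic Statistics*, 40.

Bellec, P. C., G. Lecué, and A. B. Tsybakov (2018): "Slope meets Lasso: improved oracle bounds and optimality," *Annals of Statistics*, 46.

Berbee, H. (1979): *Random Walks with Stationary Increments and Renewal Theory*, Mathematisch Centrum.

Bogdan, M., E. van den Berg, C. Sabatti, W. Su, and E. J. Candès (2015): "SLOPE—adaptive variable selection via convex optimization," *Annals of Applied Statistics*, 9.

Bondell, H. D. and B. J. Reich (2008): "Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR," *Biometrics*, 64.

Dehling, H. and W. Philipp (1982): "Almost sure invariance principles for weakly dependent vector-valued random variables," *Annals of Probability*, 10.

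Figueiredo, M. and R. Nowak (2016): "Ordered weighted L1 regularized regression with strongly correlated covariates: theoretical aspects," *AISTATS*.

Freedman, D. A. (1975): "On tail probabilities for martingales," *Annals of Probability*, 3.

Guo, Y., S. Ghosh, H. Weng, and A. Maleki (2024): "A note on the minimax risk of sparse linear regression," arXiv:2405.05344.

Halder, S. and G. Michailidis (2022): "Optimal sparse estimation of high dimensional heavy-tailed time series," arXiv:2209.08771.

Han, F. and W. B. Wu (2019): "Probability inequalities for high dimensional time series under a triangular array framework," arXiv preprint.

Han, Y. and R. S. Tsay (2020): "High-dimensional linear regression for dependent data with applications to nowcasting," *Statistica Sinica*, 30.

Hoffmann-Jørgensen, J. (1974): "Sums of independent Banach space valued random variables," *Studia Mathematica*, 52.

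Krivine, J.-L. (1979): "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Advances in Mathematics*, 31.

Ndaoud, M. (2020): "Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach," arXiv:2008.12236.

Rio, E. (2017): *Asymptotic Theory of Weakly Dependent Random Processes*, Springer.

Shao, Q.-M. and H. Yu (1996): "Weak convergence for weighted empirical processes of dependent sequences," *Annals of Probability*, 24.

Su, W. and E. Candès (2016): "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Annals of Statistics*, 44.

Sun, C. (n.d.): "On the inference of a LASSO-type estimator with highly correlated variables," working paper, Bayes Business School.

Tibshirani, R. (1996): "Regression shrinkage and selection via the Lasso," *Journal of the Royal Statistical Society B*, 58.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014): "On asymptotically optimal confidence regions and tests for high-dimensional models," *Annals of Statistics*, 42.

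Witsenhausen, H. S. (1975): "On sequences of pairs of dependent random variables," *SIAM Journal on Applied Mathematics*, 28.

## A Technical proofs

Asymptotic inequalities are asserted for all sufficiently large $n$.

For $A>0$, let $f(\ell)=\max_{k\ge0}2^k(\ell-kA)$, so that $L_a(x)=f(\log x)$ when $A=a\log n$. The maximum is attained at $k=0$ if $\ell\le2A$, and otherwise at the $k$ with $A<\ell-kA\le2A$. Hence, away from the kinks,

$$(\log f)'(\ell)\le1/(\ell\wedge A).\tag{A.1}$$

### A.1 Proof of Theorem 2.1

Choose $q'\in(2,q)$ with $a>q'/(q'-2)$. By Assumption 1(b), every fixed moment of $X_{ij}$ is bounded, and every fixed moment of $\|X_i\|_\infty$ is bounded by a power of $\log p$. By Hölder's inequality, Proposition 2.1 applies to $Z_i=X_i\epsilon_i$ with exponent $q'$.

Put $\Delta=\hat\beta-\beta^0$. The first-order condition says that $W-\hat\Sigma\Delta$ is a subgradient of $\Omega$ at $\hat\beta$. Therefore

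$$\|\Delta\|_{\hat\Sigma}^2\le W'\Delta+\Omega(\beta^0)-\Omega(\hat\beta).$$

Now $\Omega(\hat\beta)\ge\sum_j\omega_j|\hat\beta_{\pi(j)}|$ for every permutation $\pi$. List $S$ first, in decreasing order of $|\beta_j^0|$, and then $S^c$, in decreasing order of $|\Delta_j|$. This gives

$$\|\Delta\|_{\hat\Sigma}^2\le W'\Delta+\sum_{j\le s}\omega_j|\Delta_S|_{[j]}-R,\qquad R=\sum_{j\le p-s}\omega_{s+j}|\Delta_{S^c}|_{[j]}.\tag{A.2}$$

*Part 1.* Proposition 2.1 with $\bar s=1$ gives $\|W\|_\infty\le5\mu_1/4\le\omega_p/4$ with probability tending to one. Then (A.2) yields

$$\|\Delta\|_{\hat\Sigma}^2+\tfrac34\omega_p\|\Delta_{S^c}\|_1\le\tfrac94\omega_p\|\Delta_S\|_1.$$

Hence $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$, so $\|\Delta_S\|_1\le\sqrt s\|\Delta\|_{\hat\Sigma}/\phi_0$. Both bounds in (7) follow.

*Part 2.* By (A.1), there is $\varrho\to0$ such that $\mu_j\le(k/j)^\varrho\mu_k$ for all $j\le k$. Consequently,

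$$\sum_{j\le s}\mu_j^2\le\frac{s\mu_s^2}{1-2\varrho},\qquad\sum_j(\mu_j-\mu_{s+j})^2\le s\mu_s^2\int_0^\infty\{(1+1/x)^\varrho-1\}^2dx=o(s\mu_s^2),$$

where the last step uses dominated convergence. Also, $\mathrm E\|W_S\|_2^2\le s\sigma^2/n=o(s\mu_s^2)$.

With probability tending to one, $|W|_{[j]}\le(1+\eta/2)\mu_j$ for all $j$. Since $(1+\eta/2)/(1+\eta)\le1-\eta/4$, the Cauchy–Schwarz inequality gives

$$W'\Delta\le\|W_S\|_2\|\Delta\|_2+(1+\tfrac\eta2)\sum_j\mu_j|\Delta_{S^c}|_{[j]}\le o_p(\sqrt s\,\mu_s)\|\Delta\|_2+(1-\tfrac\eta4)R.$$

Substituting in (A.2), we obtain

$$\|\Delta\|_{\hat\Sigma}^2+\tfrac\eta4R\le(1+o_p(1))\sqrt s\,\omega_s\|\Delta\|_2.$$

We have $R\ge\omega_p\|\Delta_{S^c}\|_1$, and $\sqrt s\,\omega_s\le\sqrt{\bar s}\,\omega_p$ because $\varrho\le1/2$. Thus $\|\Delta\|_1\le(6/\eta)\sqrt{\bar s}\|\Delta\|_2$ with probability tending to one. On that event $\phi\|\Delta\|_2\le\|\Delta\|_{\hat\Sigma}$, and the last display gives (8). □

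### A.2 Proof of Corollary 2.1

Apply Proposition 2.1, with $\bar s=1$ and $a_-=1$, to the $p^2$ entries of $X_iX_i'-\mathrm EX_iX_i'$. The moment conditions follow from Assumption 1(b), and the variance condition holds with some constant by (A.3) below. Hence

$$\|\hat\Sigma-\Sigma\|_\infty=O_p\big(\sqrt{L_1(p^2)/n}\big).$$

Since $\|v\|_{\hat\Sigma}^2\ge\Lambda\|v\|_2^2-\|\hat\Sigma-\Sigma\|_\infty\|v\|_1^2$, we get

$$\phi_0^2\ge\Lambda-16s\|\hat\Sigma-\Sigma\|_\infty,\qquad\phi^2\ge\Lambda-36\eta^{-2}\bar s\|\hat\Sigma-\Sigma\|_\infty.$$

The claims follow from Assumption 3 and Theorem 2.1. □

### A.3 Proof of Proposition 2.1

If real random variables $U,V$ have mixing coefficient $\alpha$, the standard covariance inequalities (Rio, 2017, Chapter 1) give

$$|\mathrm{Cov}(U,V)|\le4\alpha\|U\|_{L^\infty}\|V\|_{L^\infty},\qquad|\mathrm{Cov}(U,V)|\le C\alpha^{1-2/q}\|U\|_{L^q}\|V\|_{L^q}.\tag{A.3}$$

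We have $a(1-2/q)>1$. So if a sequence has bounded $q$th moments and $\alpha(k)\le C_0k^{-a}$, its sum over any index set $J$ has variance at most $C|J|$.

The first lemma is the counting argument.

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be random vectors in $\mathbb R^p$ with mixing coefficients $\alpha(\cdot)$ and all entries at most $h\ge0$. Let $T_j=\max_I\sum_{i\in I}\xi_{ij}$, where $I$ ranges over intervals, including the empty one. Fix $t>0$ and an integer $g\ge1$, and put*

$$m=\lceil N/g\rceil,\qquad t_l=2^l(t+2gh)-2gh,\qquad\pi_l=\max_j\mathbb P(T_j>t_l).$$

*For every integer $k\ge0$ and every $u\ge1$, with probability at least $1-(k+1)/u$,*

$$\#\{j:T_j>t_k\}\le p\,u^{k+1}\pi_0\prod_{l=0}^{k-1}\{\pi_l+8m\alpha(g)\}.$$

*Proof.* First let $U,V$ be random subsets of $\{1,\dots,p\}$, each of size at most $K$, with mixing coefficient $\alpha$. By (A.3), the matrix

$$M(E,F)=\mathbb P(U=E,V=F)-\mathbb P(U=E)\mathbb P(V=F)$$

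satisfies $|\sum M(E,F)x_Ez_F|\le4\alpha$ for all scalars $x_E,z_F\in[-1,1]$. Grothendieck's inequality states that replacing the products $x_Ez_F$ by inner products of vectors in the unit ball of a real Hilbert space multiplies such a bound by at most a universal constant. That constant is less than 2 (Krivine, 1979). Applying this to the indicator vectors of $E$ and $F$ gives

$$\mathrm E|U\cap V|\le\sum_j\mathbb P(j\in U)\mathbb P(j\in V)+8\alpha K.\tag{A.4}$$

Divide time into $m$ cells of length $g$, the last possibly shorter. Let $T_j^{\le r}$ and $T_j^{\ge r}$ be the versions of $T_j$ that use only the indicated cells. Fix $l$, and put

$$B_l=\{j:T_j>t_l\},\qquad U_r=\{j:T_j^{\le r-1}\le t_l<T_j^{\le r}\},\qquad V_r=\{j:T_j^{\ge r+2}>t_l\}.$$

The sets $U_r$ partition $B_l$, and $V_r\subset B_l$. We have $T_j\le T_j^{\le r-1}+2gh+T_j^{\ge r+2}$ and $t_{l+1}=2t_l+2gh$. It follows that

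$$B_{l+1}\subset\bigcup_r(U_r\cap V_r).$$

For a deterministic $K$, let $\tilde U_r=U_r$ if $|U_1\cup\dots\cup U_r|\le K$, and let $\tilde V_r=V_r$ if $|V_r|\le K$. Otherwise let the respective set be empty. Then $\tilde U_r$ depends only on cells up to $r$, and $\tilde V_r$ only on cells from $r+2$ on. Moreover, $\sum_r|\tilde U_r|\le K$ always, and no set is changed on the event $\{|B_l|\le K\}$. By (A.4),

$$\mathrm E\big[|B_{l+1}|\,1\{|B_l|\le K\}\big]\le\sum_r\big\{\pi_l\,\mathrm E|\tilde U_r|+8\alpha(g)K\big\}\le K\{\pi_l+8m\alpha(g)\}.$$

Set $K_0=pu\pi_0$ and $K_{l+1}=uK_l\{\pi_l+8m\alpha(g)\}$. By Markov's inequality, each of the events $\{|B_0|>K_0\}$ and $\{|B_l|\le K_l,\ |B_{l+1}|>K_{l+1}\}$ has probability at most $1/u$. A union bound completes the proof. □

**Lemma 2.** *Let $Y_1,\dots,Y_m$ be centered real random variables with $|Y_r|\le H$, $\sum_r\mathrm EY_r^2\le v$ and $\alpha(1)\le\alpha$. For $t>0$,*

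$$\mathbb P\Big(\max_{k\le m}\Big|\sum_{r\le k}Y_r\Big|>t+H\Big)\le2\exp\Big(-\frac{t^2}{2v+2H^2+4Ht}\Big)+8m\alpha.$$

*Proof.* Let $\mathrm E_r$ denote expectation given $Y_1,\dots,Y_{r-1}$. By (A.3),

$$\mathrm E|\mathrm E_rY_r|\le4H\alpha,\qquad\mathrm E|\mathrm E_rY_r^2-\mathrm EY_r^2|\le4H^2\alpha.$$

So, outside an event of probability $8m\alpha$, we have $\sum|\mathrm E_rY_r|\le H$ and $\sum\mathrm E_rY_r^2\le v+H^2$.

Freedman's (1975) inequality states that a martingale with increments bounded by $K$ reaches $t$ while its predictable variation is at most $w$ with probability at most $\exp\{-t^2/(2w+2Kt)\}$. Apply it to the increments $\pm(Y_r-\mathrm E_rY_r)$, with $K=2H$. □

We now prove the proposition. We may assume $\sigma=1$ and $\eta\le1$. We may also assume $a_-<a$: when $p\le n^\delta$, the ratio $L_{a_-}(x)/L_a(x)$ tends to one as $a_-\uparrow a$, uniformly in $n$ and $x\le p$.

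**Step 1: a preliminary bound.** We show that there is $c=c(a,q)>0$ such that, for each fixed $\nu'>0$ and every interval $J$ of length $b\ge\sqrt n$,

$$\mathbb P\Big(\Big\|\sum_{i\in J}Z_i\Big\|_\infty>n^{\nu'}\sqrt b\Big)\le n^{-c}.\tag{A.5}$$

Since $a>q/(q-2)$, we can choose $\chi$ with

$$\frac1{1+a}<\chi<\frac{q-2}{2(q-1)}.$$

Put $g=\lceil b^\chi\rceil$ and $M=b^{1/2-\chi}$. Let $\xi_i$ be $Z_i1\{\|Z_i\|_\infty\le M\}$ minus its mean. Then

$$\mathbb P\Big(\sum_{i\in J}\|Z_i-\xi_i\|_\infty>\sqrt b\Big)\le b^{1/2-(q-1)(1/2-\chi)}n^{o(1)},$$

and the exponent of $b$ is negative.

The entries of $\xi_i$ are bounded in absolute value by $h=2M$, and $gh\le4\sqrt b$. With $m=\lceil b/g\rceil$, we have $m\alpha(g)\le Cb^{1-\chi(1+a)}$, again with a negative exponent.

Apply Lemma 2 separately to the sums over odd and even cells, with $H=4\sqrt b$ and $v=Cb$. Every interval sum is a difference of two partial sums, and an incomplete cell contributes at most $4\sqrt b$. So for $t=\sqrt b\log^2n$, in the notation of Lemma 1,

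$$\pi_0+8m\alpha(g)\le4e^{-(\log^2n)/C}+24m\alpha(g)\le n^{-2c_1}$$

for some $c_1=c_1(a,q)>0$.

Use Lemma 1 with $u=n^{c_1}$ and $k=\lceil\log p/(c_1\log n)\rceil=o(\log n)$. Since $\pi_l\le\pi_0$, its bound is less than one. Thus $\max_jT_j\le2^k(t+8\sqrt b)=n^{o(1)}\sqrt b$, except with probability $(k+1)n^{-c_1}$. The same argument applies to $-\xi_i$, which proves (A.5).

**Step 2: reduction to widely separated blocks.** Let $c_2=\min(\eta/8,\,a-a_-)$. Fix $0<\nu<\min(c,1/8)$ with $(3+4a)\nu<c_2/2$.

From now on, $m=\lceil n^\nu\rceil$. Divide the sample into $m$ intervals whose lengths differ by at most one. Call the last $\lceil n^{1-4\nu}\rceil$ indices of each interval a gap, and call the remainder $J_r$. Then $|J_r|\le n/m$.

Apply (A.5) with $\nu'=\nu/4$ to all blocks and gaps. The total failure probability is at most $2mn^{-c}\to0$. Otherwise the gaps contribute $O(n^{-3\nu/4})$ to $n^{-1/2}\sum Z_i$ in the sup norm, and each $S_r=n^{-1/2}\sum_{i\in J_r}Z_i$ satisfies $\|S_r\|_\infty\le n^{-\nu/4}$.

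Let $Y_r$ be $S_r1\{\|S_r\|_\infty\le n^{-\nu/4}\}$ minus its mean. By Cauchy–Schwarz and (A.5), these means sum to at most $\sqrt{mn^{-c}}\to0$ in the sup norm. Hence $G=\sum_rY_r$ satisfies

$$\Big\|n^{-1/2}\sum_iZ_i-G\Big\|_\infty=o_p(1).$$

The vectors $Y_r$ are centered, with

$$|Y_{rj}|\le H:=2n^{-\nu/4},\qquad\mathrm EY_{rj}^2\le1/m,$$

and their mixing coefficient at lag one is at most $\alpha:=C_0n^{-a(1-4\nu)}$.

**Step 3: counting the large coordinates.** Take $A=a_-\log n$ in the definition of $f$. For each $d\in\{\bar s,\bar s/2,\bar s/4,\dots\}$ with $d\ge1$, put

$$\ell=\log(p/d),\qquad\theta=(1+\eta)\sqrt{2f(\ell)}.$$

By Assumption 2 and (4), $\theta\le n^{o(1)}$, so $\theta H\to0$ uniformly in $d$. We claim that, with probability tending to one,

$$\#\{j:|G_j|>\theta\}\le d/2\quad\text{for all these }d.\tag{A.6}$$

This suffices. For $j\le\bar s$, choosing $d/2<j\le d$ gives $|G|_{[j]}\le(1+\eta)\sqrt n\mu_j$, and larger $j$ follow by monotonicity. The error in Step 2 is negligible because $\sqrt n\mu_{\bar s}\to\infty$ and $\eta$ is arbitrary.

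*Case 1: $\ell\le\frac12\log n$.* We have $8m\alpha\le1/n$, so Lemma 2 gives $\mathbb P(|G_j|>\theta)\le2e^{-(1+\eta)\ell}+1/n$. By Markov's inequality, (A.6) fails at $d$ with probability at most $4e^{-\eta\ell}+2n^{-1/2}$. The sum over these $d$ tends to zero, since $p/\bar s\to\infty$.

*Case 2: $\ell>\frac12\log n$.* We apply Lemma 1 to

$$\xi_{rj}=\theta Y_{rj}-\frac{\theta^2}{2m},$$

with $g=1$ and $h=\theta H$.

Let $x\ge1$. The sum of $\xi_{rj}$ over an interval $I$ exceeds $x$ exactly when the sum of $Y_{rj}$ exceeds $z=x/\theta+\theta v/2$, where $v=|I|/m$. We have $v/z^2\le1/(2x)$ and $H/z\le\theta H/x$. By Lemma 2, this event has probability at most $2e^{-(1-o(1))x}+8m\alpha$, uniformly in $x$, $I$ and $j$. There are at most $m^2$ non-empty intervals, so

$$\mathbb P(T_j>x)+8m\alpha\le Cn^{(3+4a)\nu}\exp\big[-\min\{(1-o(1))x,\ a\log n\}\big].$$

By the choice of $c_2$ and $\nu$, it follows that

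$$\mathbb P\big(T_j>(1+\eta)x_0\big)+8m\alpha\le n^{-c_2/2}e^{-x_0}\qquad\text{for }\tfrac14\log n\le x_0\le A.\tag{A.7}$$

Write $\ell=kA+\ell_0$, where $k=0$ if $\ell\le2A$, and $A<\ell_0\le2A$ otherwise. Then $f(\ell)=2^k\ell_0$. Take $t=(1+\eta)\ell_0/2$. If $G_j>\theta$, then

$$T_j>\theta^2/2=(1+\eta)^22^k\ell_0\ge2^{k+1}(t+2h)\ge t_{k+1}.$$

Use Lemma 1 at level $k+1$, with $u=n^{c_2/4}$. Bound the two factors containing $\pi_0$ by (A.7) with $x_0=\ell_0/2$. For $1\le l\le k$ we have $t_l\ge2t\ge(1+\eta)A$, so the other $k$ factors are bounded by (A.7) with $x_0=A$. We obtain

$$\#\{j:G_j>\theta\}\le p\,n^{-c_2(k+2)/4}e^{-\ell_0-kA}\le d\,n^{-c_2/2}\le d/4,$$

except with probability $(k+2)n^{-c_2/4}$. The same holds for $-G$. There are $O(\log p)$ values of $d$ and $k=o(\log n)$, so the total failure probability tends to zero. This proves (A.6). □

### A.4 Proof of Theorem 2.2

We construct irrelevant regressors that occasionally imitate a relevant one over the whole sample. Shorter imitations are made much more frequent than longer ones, which keeps the mixing coefficients small.

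Let $P_\theta$ be the law of $n$ independent signs with mean $\theta$. For a random sequence, let $\rho$ be the supremum of the correlation between a function of its first $i$ terms and a function of the remaining terms, over all $i$. Then $\alpha(k)\le\rho$ for all $k\ge1$. For a vector of independent sequences, $\rho$ is the maximum of the individual values (Witsenhausen, 1975).

The inverse of $f$ is $\psi(x)=\min_{k\ge0}(kA+2^{-k}x)$. It is increasing and concave, and

$$\psi(x)=x\quad(x\le2A),\qquad\psi(x)=A+\psi(x/2)\quad(x\ge2A).\tag{A.8}$$

**Lemma 3.** *Divide $\{1,\dots,n\}$ into $D$ consecutive blocks. On block $l$, let $R_l$ be a law of signs whose density with respect to the uniform law is at most $e^w$. Suppose $12D^2e^{w-A}\le1$. Then there is a law $P$ on $\{\pm1\}^n$, invariant under a global change of sign, such that*

$$\rho\le12D^2e^{w-A},\qquad P\ge\tfrac12e^{-\psi(wD)}R_1\otimes\dots\otimes R_D.$$

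*Proof.* For a set $I$ of blocks, let $Q_I^+$ be the product law with factors $R_l$ for $l\in I$ and uniform factors elsewhere. Let $Q_I^-$ be its image under a global change of sign. Summing over intervals $I$ of blocks, define

$$Q=\sum_{I:\,w|I|\ge2A}e^{-\psi(w|I|)}(Q_I^++Q_I^-),\qquad P=(1-|Q|)P_0+Q.$$

Here the total mass satisfies $|Q|\le2D^2e^{-2A}\le1/2$. For every interval $I$, including the empty one,

$$P\ge\tfrac12e^{-\psi(w|I|)}Q_I^\pm.\tag{A.9}$$

This holds by construction if $w|I|\ge2A$. Otherwise it follows from $P\ge P_0/2$, $Q_I^\pm\le e^{w|I|}P_0$ and (A.8). Taking all blocks gives the second claim.

Fix a cut in time. Let $f_1$ and $f_2$ be functions of the past and the future, each of norm one in $L^2(P)$. Let $I_1$ and $I_2$ be the blocks of $I$ lying entirely before and after the cut. At most one block straddles the cut, so $Q_I^\pm\le e^wQ^\pm_{I_1\cup I_2}$. Under $Q^\pm_{I_1\cup I_2}$, past and future are independent. Cauchy–Schwarz, (A.9) and concavity give

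$$\int|f_1f_2|\,dQ_I^\pm\le e^w\int|f_1|\,dQ_{I_1}^\pm\int|f_2|\,dQ_{I_2}^\pm\le2e^{w+\{\psi(w|I_1|)+\psi(w|I_2|)\}/2}\le2e^{w+\psi(w|I|/2)}.$$

Sum over $I$ and both signs, using (A.8). This yields $\int|f_1f_2|\,dQ\le K:=4D^2e^{w-A}$. Taking $f_2=1$ also gives $\int|f_1|\,dQ\le K$.

If $f_1$ is centered under $P$, then $(1-|Q|)\int f_1dP_0=-\int f_1dQ$. Hence

$$\Big|\int f_1f_2\,dP\Big|=\Big|\int f_1f_2\,dQ-\int f_1\,dQ\int f_2\,dP_0\Big|\le K+\sqrt2K\le3K.\qquad\square$$

**The regression models.** Fix $\theta\in(0,1)$, a constant $\sigma_1\in(0,\sigma)$, and a sign-symmetric law $P$ on $\{\pm1\}^n$. For a set $S$ of size $s$, let $Z$ be an $n\times p$ matrix with independent columns. Column $j$ has law $P_\theta$ if $j\in S$ and law $P$ otherwise. Let $u_1,\dots,u_n$ be independent uniform signs, independent of $Z$. Define

$$y_i=\sigma_1u_i,\qquad X_{ij}=u_iZ_{ij},\qquad\beta^0=\beta_*1_S,\qquad\beta_*=\frac{\sigma_1\theta}{1+(s-1)\theta^2}.\tag{A.10}$$

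Then $\epsilon_i=u_i(\sigma_1-Z_i'\beta^0)$. Direct calculation gives $\mathrm E(X_{ij}\epsilon_i)=0$, $\mathrm E\epsilon_i^2\le\sigma_1^2$ and $\|\Sigma-I\|_{\rm op}\le(s-1)\theta^2$.

Suppose $P$ has $\rho\le n^{-a}$. Then so does the whole process, and Assumption 1(a) holds. The variance in (5) is at most $\sigma_1^2|I|(1+n^{1-a})\le\sigma^2|I|$.

**A Bayes bound.** Suppose there is a set $E\subset\{\pm1\}^n$ such that

$$P_\theta(E)\to1,\qquad P_\theta(\,\cdot\cap E)\le\Gamma P,\qquad\Gamma=o(p/s).\tag{A.11}$$

Take $s$ disjoint groups of $N=\lfloor p/s\rfloor$ indices. Form $S$ by drawing one index $J_r$ uniformly from each group $r$, independently.

Fix $\eta\in(0,1)$ and $K=\lceil\eta^{-2}\rceil$. For any estimator, let $B_r$ be the set of indices in group $r$ with $|\check\beta_j|>\eta\beta_*$. Let $\mathbb P^{(r)}$ be the law of the data when every column of $Z$ in group $r$ has law $P$. By (A.11),

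$$\mathbb P(J_r\in B_r,\ |B_r|\le K)\le P_\theta(E^c)+\frac\Gamma N\sum_j\mathbb P^{(r)}(j\in B_r,\ |B_r|\le K)\le P_\theta(E^c)+\frac{\Gamma K}N\to0.$$

If $J_r\notin B_r$, the squared error in group $r$ is at least $(1-\eta)^2\beta_*^2$. If $|B_r|>K$, it is at least $K\eta^2\beta_*^2\ge\beta_*^2$. By Markov's inequality, one of these cases occurs in all but $o_p(s)$ groups. Therefore, under the prior and uniformly over estimators,

$$\|\check\beta-\beta^0\|_2^2\ge(1-o_p(1))(1-\eta)^2s\beta_*^2.\tag{A.12}$$

**Part 1.** By continuity of $L_a$ in $a$, it suffices to treat $a_+>a$. Take $A=a_+\log n$ and $L=f(\log(p/s))$. Then $L\to\infty$ and $L\le n^{o(1)}$. Put

$$\sigma_1=(1-\eta)\sigma,\qquad\theta=(1-\eta)\sqrt{2L/n},\qquad x=(1-\eta)L,$$

$$w_0=\tfrac12(a_+-a)\log n,\qquad D=\lceil x/w_0\rceil,\qquad w=x/D.$$

Divide time into $D\le n^{o(1)}$ blocks whose lengths differ by at most one.

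On one block, the log-likelihood ratio of $P_\theta$ to $P_0$ is $\sum_i\log(1+\theta z_i)$. Under $P_\theta$ its mean is $(1+o(1))n\theta^2/(2D)=(1+o(1))(1-\eta)w$. Each summand ranges over an interval of length at most $3\theta$. By Hoeffding's inequality, the sum exceeds $w-\log2$ with probability at most $e^{-\eta^2w/36}$.

Let $E$ be the event that this happens on no block. Either $D=1$ and $w=x\to\infty$, or $w\ge w_0/2$. In both cases $De^{-\eta^2w/36}\to0$, so $P_\theta(E)\to1$.

Let $R_l$ be $P_\theta$ on block $l$, conditioned on its log-likelihood ratio being at most $w-\log2$. Its density is at most $e^w$. Lemma 3 gives a law $P$ with

$$\rho\le12D^2e^{w_0-A}\le n^{-a},\qquad P_\theta(\,\cdot\cap E)\le\bigotimes_lR_l\le2e^{\psi(x)}P.$$

Integrating (A.1) between $\psi(x)$ and $\log(p/s)=\psi(L)$ gives

$$\log(p/s)-\psi(x)\ge\{\psi(x)\wedge A\}\log\frac1{1-\eta}\to\infty.$$

Thus (A.11) holds.

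Finally, $s\theta^2\le n^{-1/2+o(1)}$, so the condition on $\Sigma$ holds. Hoeffding's inequality also gives $\|Z_i'\beta^0\|_{L^q}\to0$, so $\mathrm E|\epsilon_i|^q\le\sigma^q\le C_0$. The models (A.10) therefore belong to $\mathcal P_s$. Since $\beta_*^2=(1-o(1))(1-\eta)^4\,2\sigma^2L/n$ and $\eta$ is arbitrary, (A.12) proves part 1.

**Part 2.** Take $s=1$, $\theta=1/2$ and $\sigma_1=\sigma/2$. Then $\Sigma=I$, $|\epsilon_i|\le\sigma$ and $\beta_*=\sigma/4$.

Apply Lemma 3 with $D=n$, $w=\log(3/2)$, $A=(a+3)\log n$, and $R_l$ the law of one sign with mean $1/2$. Then $\rho\le18n^{-a-1}\le n^{-a}$. Since $\psi(wn)\le A\lceil\log_2n\rceil+1$ and $1/\log2<2$, we have $e^{\psi(wn)}=o(p)$. So (A.11) holds with $E=\{\pm1\}^n$, and (A.12) with $\eta=1/10$ proves part 2. □

**The claims in Remark 2.** For the first claim, use the models of part 2 with

$$P=(1-\pi)P_0+\tfrac\pi2(P_{1/2}+P_{-1/2}),\qquad\pi=n^{-a}/3.$$

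Each sequence $(X_{ij})_i$ or $(X_{ij}\epsilon_i)_i$ is within total variation distance $\pi$ of an independent sequence. Its mixing coefficients are therefore at most $n^{-a}$. Condition (A.11) holds with $\Gamma=6n^a$ as soon as $p/n^a\to\infty$, so (A.12) applies.

For the second claim, let the entries of $X$ be independent uniform signs. Put $g=\lceil n^{1/(1+a)}\rceil$, $\pi=g^{-a}$ and $M=\pi^{-1/q}$. Let $b_i$ be constant on cells of length $g$, with Bernoulli$(\pi)$ values that are independent across cells and independent of $X$. Consider the two models

$$y_i=\pm X_{i1}Mb_i,\qquad\beta^0=\pm(M\pi,0,\dots,0)'.$$

Both satisfy (a)–(c) of Assumption 1 with $C_0=2$. Indeed, $\mathrm E|\epsilon_i|^q\le2$, while $\alpha(k)\le\pi$ for $k<g$ and $\alpha(k)=0$ for $k\ge g$.

With probability at least $1/4$, all $b_i$ vanish and the two data sets coincide. Under one of the models, any estimator therefore has error at least $M\pi\asymp n^{-a(q-1)/\{(a+1)q\}}$ with probability at least $1/8$. This is polynomially larger than $n^{-1/2}$ exactly when $a<q/(q-2)$. □

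### A.5 Proof of Theorem 2.3

The bound on $\phi_0$ in Appendix A.2 and part 1 of Theorem 2.1 apply to both regressions. They give $\|\Delta\|_1=O_p(s\lambda)$ and $\|\hat\gamma-\gamma\|_1=O_p(s_l\lambda)$. We also have $\|W\|_\infty=O_p(\lambda)$, and the nodewise first-order condition gives $\|X_{(-l)}'\hat\zeta/n\|_\infty\le\lambda$. Hence

$$\frac{\hat\zeta'X_{(l)}}n\,\sqrt n(\hat b_l-\beta_l^0)=\frac{\hat\zeta'\epsilon-\hat\zeta'X_{(-l)}\Delta_{-l}}{\sqrt n}=\frac{\zeta'\epsilon}{\sqrt n}+O_p\Big(\frac{(s+s_l)\log p}{\sqrt n}\Big).$$

By (A.3) and Chebyshev's inequality,

$$\hat\zeta'X_{(l)}/n=\zeta'X_{(l)}/n+O_p(s_l\lambda)=\tau^2+o_p(1),$$

and $\tau^2=1/(\Sigma^{-1})_{ll}$ is bounded away from zero. It remains to prove the central limit theorem for $\zeta'\epsilon/\sqrt n$.

Use the blocks and gaps from Step 2 of Appendix A.3. By (A.3), the variance of the normalized gap sum tends to zero, as does the sum of the covariances between distinct normalized block sums. The characteristic function of the sum of the blocks differs from the product of their characteristic functions by at most $16m\alpha\to0$.

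Shao and Yu (1996, Theorem 4.1) show that, for centered variables with bounded $q$th moments and $\alpha(k)\le C_0k^{-a}$, a sum of $b$ consecutive terms has $r$th absolute moment at most $Cb^{r/2}$, provided $2<r<q$ and $a\ge rq/\{2(q-r)\}$. This condition holds for $r$ close to 2. The Lyapunov sum for the blocks is thus $O(m^{1-r/2})\to0$. Lyapunov's theorem completes the proof. □
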